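\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{On the Exact Worst-Case Eradication Threshold of a Networked SIV-Opinion Model with Multi-Stage Vigilance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how small the reproduction number $R$ must be to eradicate an epidemic in a population whose precautions follow its opinions. We consider the networked susceptible-infected-vigilant (SIV) model with polar opinion dynamics, one infected class, and any number of vigilant classes. We assume that concern only strengthens protection, and that recovery is at least as fast as the baseline uptake of vigilance. For each distribution of the vigilance duration and each baseline rate, we find the exact constant $R_c\le1$ such that $R\le R_c$ guarantees eradication for all networks and all responses to opinion. For every $r>R_c$, we construct a network with $R<r$ and steep responses on which the infection persists from an open set of initial states. We show that $R_c=1$ for all baseline rates if and only if the renewal function of the vigilance duration is concave. For every other distribution and all large baseline rates, there is a network on which the disease always dies out if people ignore it, but can survive forever if they react by protecting themselves, although no endemic equilibrium exists. Two vigilant classes suffice for this effect. With many classes, $R_c$ can be arbitrarily small. The analysis is in continuous time. Except at $R=R_c$, the threshold carries over to the discrete-time model with a sufficiently small sampling period.
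\end{abstract}

\section{Introduction}
Threshold theorems have been central to mathematical epidemiology since the work of Kermack and McKendrick \cite{km}. For the networked susceptible-infected-susceptible (SIS) model, the disease disappears from every initial state exactly when the reproduction number is at most one \cite{ly}. Results of this kind justify the use of that number as a target for public health policy.

Protection by masks, distancing, vaccination, or past infection is temporary, and its duration need not be exponentially distributed. The generalized susceptible-infected-vigilant (SIV) model of Nowzari et al.\ \cite{nowzari} describes such durations by several vigilant classes. Its sufficient condition for global stability is the one obtained by deleting these classes, so it gives no credit to protection. It is also known that several immune classes can produce oscillations above the threshold \cite{hethcote}. A criterion for the existence of an endemic equilibrium under general waning is given in \cite{foutel}.

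The uptake of protection depends on what people believe, and this has motivated models that couple epidemics with opinions \cite{she}. Xu and Ishii \cite{xu} coupled the SIV model with the polar opinion dynamics of \cite{amelkin}. For one vigilant class, they gave a reproduction number that accounts for vigilance, together with an eradication theorem. They suggested that several classes could be treated similarly. They also asked where the true boundary between healthy and endemic behavior lies, and whether the two can coexist. For the SIS model with polar opinions, the local threshold is also the global one \cite{xmi}. Coexistence is known to arise from imperfect vaccines \cite{kribs} and from higher-order infection \cite{samadi}. In both cases it is due to an endemic equilibrium below the threshold.

In this paper, we determine the worst-case boundary for the SIV-opinion model with any number of vigilant classes. Throughout, responses are protective and recovery is at least as fast as baseline uptake (Assumption~\ref{a2}). There are three contributions.

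First, for each vigilance distribution and baseline rate, we find the exact value $R_c$ of the reproduction number that guarantees eradication on all networks (Theorems~\ref{t1} and~\ref{t3}). It is given by an ordinary differential equation for a single community.

Second, when opinions act on uptake only, we characterize the physical networks that are vulnerable (Theorem~\ref{t2}). If some external schedule of extra precautions makes a small infection grow exponentially, then opinion feedback through additional communities can generate such a schedule by itself.

Third, we show that $R_c=1$ for all baseline rates exactly when the renewal function of the vigilance duration is concave. For all other distributions and large baseline rates, the protective response can be the sole cause of persistence (Theorem~\ref{t4}). The healthy state is then stable and is the only equilibrium, but it coexists with sustained waves.

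The mechanism is as follows. An alarm makes many people vigilant at once. They later become susceptible at about the same time, and the susceptible fraction overshoots its resting level. The infection moves from one overshooting community to the next and sets off new alarms. That asynchronous \emph{imposed} fluctuations can promote growth is known as the inflationary effect, or dispersal-induced growth \cite{kortessis,katriel}, and we use this idea. Here the fluctuations must be produced by the epidemic itself, through feedback that only adds protection.

Section~\ref{s2} presents the model, and Section~\ref{s3} contains the analysis. Section~\ref{s4} works out the case of Erlang durations, and Section~\ref{s5} concludes.

\textit{Notation:} We write $[n]=\{1,\dots,n\}$, $a^+=\max\{a,0\}$, and $\boldsymbol1$ for the all-one vector. The $1$-norm of a vector is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\rho(\cdot)$ is the spectral radius. Vector inequalities are entrywise. Convolution on $[0,\infty)$ is denoted by $*$, and $\hat f(\lambda)$ is the Laplace transform of $f$. Positive constants $c,C$ may change from line to line.

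\section{Modelling and Problem Formulation}\label{s2}
\subsection{Epidemic Dynamics}
Community $i\in[n]$ has susceptible fraction $s_i$, infected fraction $x_i$, and vigilant fractions $v_i\in\mathbb R^{m_i}$. A newly vigilant individual chooses a class according to a probability vector $\alpha_i$. The individual then moves among the classes according to an invertible matrix $Q_i$ with nonnegative off-diagonal entries, and returns to the susceptible state at the rates $q_i=-Q_i\boldsymbol1\ge0$. Every class is assumed reachable from the support of $\alpha_i$. The duration of vigilance thus has the phase-type density $f_i(t)=\alpha_i^\top e^{Q_it}q_i$, whose mean we denote by $T_i$.

Let $B=[\beta_{ij}]\ge0$ contain the infection rates, and let $\Delta=\diag(\delta_i)$ contain the recovery rates. The epidemic dynamics is
\begin{equation}\label{epi}
\begin{aligned}
\dot s_i&=\gamma_iq_i^\top v_i-\theta_is_i-s_i(Bx)_i,\\
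\dot x_i&=s_i(Bx)_i-\delta_ix_i,\\
\dot v_i&=\gamma_iQ_i^\top v_i+(\theta_is_i+\delta_ix_i)\alpha_i.
\end{aligned}
\end{equation}
Here $\theta_i$ is the rate of uptake of vigilance, and $\gamma_i$ scales the speed at which it wanes.

\subsection{Opinion Dynamics}
The opinion $o_i\in[0,1]$ measures the concern of community $i$. It follows the polar dynamics with stubborn positives, driven by the local prevalence:
\begin{equation}\label{op}
\dot o_i=\phi_i(x_i-o_i)+(1-o_i)\sum_{j\ne i}w_{ij}(o_j-o_i),
\end{equation}
where $\phi_i\ge0$, and $W=[w_{ij}]\ge0$ describes the social network.

\subsection{Coupled Epidemic-Opinion Dynamics}
The \emph{coupled model} is (\ref{epi}) and (\ref{op}) with the responses $\theta_i=\theta_i(o_i)$ and $\gamma_i=\gamma_i(o_i)$. The \emph{sampled model} is its Euler discretization with period $h$. For $m_i=1$ and small $h$, this is the model of \cite{xu}. Its opinion parameters there are $h\phi_i$ and $hw_{ij}/(1-h\phi_i)$, with self-weights completing the row sums to one.

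We call $\theta_i^0=\theta_i(0)$ the \emph{baseline rate}, and $(\alpha_i,Q_i,\theta_i^0)$ the \emph{type} of community $i$. Without infection or concern, the susceptible fraction settles at $s_i^*=1/(1+\theta_i^0T_i)$. The reproduction number is
$$R=\rho\big(\Delta^{-1}\diag(s^*)B\big).$$
For $m_i=1$, and under the assumptions below, $R\le1$ is the condition $R_o^V\le1$ of \cite{xu} with opinions ranging over $[0,1]$.

\subsection{Problem Statement}
The social network and the responses are hard to measure, so a useful eradication condition should not depend on them. Given a type, we seek the largest number $R_c$ such that $R\le R_c$ implies $x(t)\to0$ for all networks of communities of this type, all protective responses, and all initial states.

\section{Analysis of the SIV-Opinion Model}\label{s3}
\subsection{Well-Posedness and the Vigilance Chain}
The following assumptions hold unless stated otherwise.

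\begin{assumption}\label{a1}
The graphs of $B\neq0$ and $W$ are strongly connected, and $\phi_i>0$ for all $i$.
\end{assumption}

\begin{assumption}\label{a2}
The functions $\theta_i,\gamma_i$ are positive and $C^1$ on $[0,1]$. Each $\theta_i$ is nondecreasing, and each $\gamma_i$ is nonincreasing with $\gamma_i(0)=1$. Moreover, $\delta_i\ge\theta_i^0$.
\end{assumption}

The last condition says that an infected person becomes vigilant at least as fast as an unconcerned susceptible person does.

Let $\Omega$ be the compact set of nonnegative states with $s_i+x_i+|v_i|=1$ and $o_i\le1$. Equation (\ref{epi}) transfers mass between compartments at bounded nonnegative rates, and (\ref{op}) moves $o_i$ toward points of $[0,1]$. Hence $\Omega$ is forward invariant, also for the sampled model with small $h$. Open sets and interiors are taken relative to $\Omega$.

Our main tool is the \emph{vigilance chain} of a type $(\alpha,Q,\theta^0)$:
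\begin{equation}\label{chain}
\dot y=q^\top v-uy,\qquad \dot v=Q^\top v+uy\alpha.
\end{equation}
Here $p=(y,v)$ is the distribution of a Markov chain on the susceptible state $S$ and the vigilant classes. An input $u(t)$ is \emph{admissible} if it is measurable, locally bounded, and at least $\theta^0$. For the baseline input $u\equiv\theta^0$, the equilibrium is $\pi=(s^*,v^*)$, where $v^*=\theta^0s^*(-Q^\top)^{-1}\alpha$.

\begin{lemma}\label{l1}
For each type, there are $c_0,c,C>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For all admissible inputs and initial distributions, $v(t)\ge c_0\boldsymbol1$ for $t\ge1$.
\item[(b)] Two solutions of (\ref{chain}) with the same admissible input satisfy $|p(t)-p'(t)|\le Ce^{-ct}$.
\item[(c)] Under Assumption~\ref{a2} alone, $(s_i+x_i,v_i)$ solves (\ref{chain}) with an admissible input, in the time variable $\int_0^t\gamma_i(o_i(r))\,dr$.
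\end{enumerate}
\end{lemma}
\begin{proof}
(a) By shifting time, it suffices to take $t=1$. Since $Q$ is invertible, the chain visits $S$ by time $1/3$ with a probability bounded below, uniformly in the input and the initial state. It then leaves $S$ within time $1/3$ with probability at least $1-e^{-\theta^0/3}$. Given these events, it is in class $k$ at time $1$ with probability at least $\min_{1/3\le r\le1}(\alpha^\top e^{Qr})_k>0$.

(b) By (a), every transition matrix over a unit interval has a column with all entries at least $c_0$. It therefore contracts differences of distributions by the factor $1-c_0$.

(c) Add the first two equations of (\ref{epi}) and take
$$u=\frac{\theta_is_i+\delta_ix_i}{\gamma_i\,(s_i+x_i)}\ge\theta_i^0,$$
with $u=\theta_i^0$ when $s_i+x_i=0$. This input is bounded.
\end{proof}

\subsection{Equilibria of the Coupled Model}
Let $z^*$ be the healthy-consensus state, given by $s_i=s_i^*$, $v_i=v_i^*$, and $x=o=0$. An equilibrium is \emph{endemic} if $x\ne0$.

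\begin{proposition}\label{p1}
Every solution with $x(t)\to0$ converges to $z^*$. The state $z^*$ is locally exponentially stable if $R<1$ and unstable if $R>1$. If $R\le1$, there is no endemic equilibrium.
\end{proposition}
\begin{proof}
At an index that maximizes $o_i$, the social term of (\ref{op}) is nonpositive. Hence $\max_io_i$ decreases at rate at least $(\min_i\phi_i)(\max_io_i-|x|)$ whenever this quantity is positive. Also, $(s_i+x_i,v_i)$ solves the baseline chain with a mass-preserving perturbation of size $O(x_i+o_i)$. By Lemma~\ref{l1}(b), the deviations of $o,s,v$ from $z^*$ are therefore input-to-state stable with respect to $x$, as in \cite{xu}. This gives the first claim.

In the coordinates $(x,o,v)$, the Jacobian at $z^*$ is block triangular. The $o$ and $v$ blocks are Hurwitz. The $x$ block is $\diag(s^*)B-\Delta$, which is Hurwitz if $R<1$. If $R>1$, its positive left eigenvector $\omega$ satisfies $\omega^\top\dot x\ge c\,\omega^\top x$ near $z^*$, which gives instability.

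At an endemic equilibrium, $x=\Delta^{-1}\diag(s)Bx$. By Lemma~\ref{l1}(c), $s_i+x_i=1/(1+u_iT_i)\le s_i^*$ for some $u_i\ge\theta_i^0$. Thus $s\le s^*$ and $s\ne s^*$. Irreducibility yields $R>\rho(\Delta^{-1}\diag(s)B)\ge1$.
\end{proof}

An analysis of equilibria would thus suggest that $R=1$ is always the boundary. We will see that this is not so.

\subsection{Stability Analysis of the Disease-Free Equilibrium}
\begin{definition}[Critical reproduction number]
The \emph{peak susceptibility} of a type is
$$\bar s=\sup\{y(t):\ t\ge0,\ u\text{ admissible},\ p(0)=\pi\}.$$
Its \emph{critical reproduction number} is $R_c=s^*/\bar s\in[s^*,1]$. For a network, let $\bar R=\rho(\Delta^{-1}\diag(\bar s_i)B)$.
\end{definition}

The number $R_c$ can be found by dynamic programming. For $M\ge0$, let $a\in\mathbb R$ and $g\in\mathbb R^m$ solve
\begin{equation}\label{dp}
\begin{aligned}
\dot a&=\theta^0(b-a)+M(b-a)^+,& a(0)&=1,\\
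\dot g&=Qg+qa,\quad b=\alpha^\top g,& g(0)&=0.
\end{aligned}
\end{equation}
We write $a_M,b_M$ to show the dependence on $M$, and we set $D=a_0-b_0$. The function $a_0(t)$ is the probability that the baseline chain started in $S$ is in $S$ at time $t$. It satisfies $\dot a_0=-\theta^0D$.

\begin{proposition}\label{p2}
For every type,
\begin{equation}\label{Rc}
\frac1{R_c}=1+\sup_{M\ge0}\,M\int_0^\infty(b_M-a_M)^+\,dt.
\end{equation}
Moreover, $R_c=1$ if and only if $D\ge0$, that is, if and only if $a_0$ is nonincreasing.
\end{proposition}
\begin{proof}
Fix $t$, and let $\theta^0\le u\le\theta^0+M$. By (\ref{chain}) and (\ref{dp}),
\begin{multline*}
\frac{d}{dr}\big[y(r)a(t-r)+v(r)^\top g(t-r)\big]\\
=y(r)\big[(u(r)-\theta^0)(b-a)-M(b-a)^+\big]\le0,
\end{multline*}
where $a,b$ are evaluated at $t-r$. Equality holds if $u=\theta^0+M$ when $b>a$, and $u=\theta^0$ otherwise. Hence the largest $y(t)$ reachable from $\pi$ with such inputs is $s^*a(t)+v^{*\top}g(t)$.

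Since $v^{*\top}Q=-\theta^0s^*\alpha^\top$ and $v^{*\top}q=\theta^0s^*$, this quantity has derivative $s^*M(b-a)^+$. It equals $s^*$ at $t=0$, which proves (\ref{Rc}). Finally, for $M>0$, uniqueness of solutions shows that $b_M\le a_M$ for all $t$ if and only if $b_0\le a_0$ for all $t$.
\end{proof}

\begin{theorem}\label{t1}
Under Assumptions~\ref{a1} and~\ref{a2}, if $\bar R\le1$, then $z^*$ is globally asymptotically stable. If $\bar R<1$, the infection also dies out from every initial state in the sampled model, for all sufficiently small $h$.
\end{theorem}
\begin{proof}
The functions $\gamma_i$ are bounded below. Comparing with the chain started from $\pi$, Lemma~\ref{l1} gives
\begin{equation}\label{peak}
s_i(t)+x_i(t)\le\bar s_i+Ce^{-ct}.
\end{equation}
Take $\omega>0$ with $\bar s_i(B\omega)_i\le\delta_i\omega_i$, and let $U=\max_ix_i/\omega_i$. At a maximizing index,
$$\dot x_i\le s_iU(B\omega)_i-\delta_iU\omega_i\le(Ce^{-ct}-U\omega_i)U(B\omega)_i.$$
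Thus $\dot U\le Ce^{-ct}U-c'U^2$ almost everywhere, with $c'>0$. The function $\tilde U=U\exp(-\int_0^tCe^{-cr}dr)$ is comparable to $U$, and its derivative is at most $-c'\tilde U^2$. Hence $U(t)\le CU(0)$ and $U(t)\to0$. The input-to-state stability in the proof of Proposition~\ref{p1} completes the first claim.

In the sampled model, $(s_i+x_i,v_i)$ follows the Euler scheme of (\ref{chain}) with steps $h\gamma_i$ and uniformly bounded admissible inputs. Given $\varepsilon>0$, choose $H$ with $Ce^{-cH}\le\varepsilon$ in (\ref{peak}). Over a window of length $H$, the scheme differs by $O(h)$ from the exact chain with the same piecewise constant input. Hence $s_i\le\bar s_i+2\varepsilon$ after time $H$, if $h$ is small. From then on, $x$ is dominated by the iterates of $I+h(\diag(\bar s_i+2\varepsilon)B-\Delta)$. For small $\varepsilon$ and $h$, this matrix is nonnegative and has spectral radius less than one.
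\end{proof}

\subsection{Persistence Analysis}
Theorem~\ref{t1} treats opinions as an adversary with perfect timing, which may seem very conservative. We now show that the feedback can be just as harmful. All systems constructed in this subsection have $\gamma_i\equiv1$.

A \emph{physical network} $\mathcal N$ consists of $n$ types, an irreducible matrix $B$, and recovery rates $\delta_i\ge\theta_i^0$. Put $\bar\delta=\max_{i\in[n]}\delta_i$. Let each $y_i$ solve its own chain (\ref{chain}), and let $\Phi(t,r)\ge0$ be the transition matrix of
\begin{equation}\label{lin}
\dot\xi=(\diag(y(t))B-\Delta)\xi.
\end{equation}
Let $G(t)$ be the supremum of $\|\Phi(t,0)\|$ over all admissible inputs and initial distributions. This function is submultiplicative, so we can define
$$\Lambda=\lim_{t\to\infty}t^{-1}\ln G(t)=\inf_{t>0}t^{-1}\ln G(t).$$
We first reduce exponential growth to a finite on-off schedule.

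\begin{lemma}\label{l2}
If $\Lambda>0$, there are $N\ge3$, $\tau>0$ with $P=N\tau\ge2$, a rate $\theta^1\ge\max_i\theta_i^0$, and nonempty sets $E_i\subseteq\mathbb Z_N$ with the following property. Let $u_i(t)=\theta^1$ if the integer nearest to $t/\tau$ lies in $E_i$ modulo $N$, and let $u_i(t)=\theta_i^0$ otherwise. Then
\begin{equation}\label{gain}
|\Phi(P,0)\xi|\ge4|\xi|
\end{equation}
for all $\xi\ge0$ and all initial distributions.
\end{lemma}
\begin{proof}
Let $c$ be a common decay rate in Lemma~\ref{l1}(b), and fix $0<\varepsilon<c/2$. We have $e^{\Lambda t}\le G(t)\le C_\varepsilon e^{(\Lambda+\varepsilon)t}$. For large $t$, choose inputs and initial distributions with $\|\Phi(t,0)\|\ge e^{\Lambda t}/2$. With $H=2\varepsilon t/c$, it follows that
$$\|\Phi(t,H)\|\ge2\Gamma,\qquad \Gamma=e^{\Lambda t-(\Lambda+\varepsilon)H}/(4C_\varepsilon).$$
Let $\Phi'$ correspond to the same inputs and any other initial distributions. Variation of constants gives
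\begin{align*}
\|\Phi'(t,H)-\Phi(t,H)\|&\le C\!\int_H^t\!G(t-r)e^{-cr}G(r-H)\,dr\\
&\le CC_\varepsilon^3e^{-\varepsilon t}\,\Gamma.
\end{align*}
Hence $\|\Phi'(t,H)\|\ge\Gamma$ for large $t$.

Precede these inputs by two time units of baseline input. During the second unit, every $y_i$ is bounded below. By irreducibility, $\xi(2)\ge c'|\xi(0)|\boldsymbol1$ for some $c'>0$. No entry of $\xi$ decays faster than at rate $\bar\delta$. The gain at time $P=t+2$ is therefore at least $c'e^{-\bar\delta H}\Gamma$. This exceeds $5$ if $\varepsilon$ is small and then $t$ is large.

Let $\theta^1$ bound these inputs. As $N\to\infty$ with $\tau=P/N$, each input is a weak-$*$ limit of on-off inputs of the stated form, obtained by rounding its running integral. Changing one slot does not affect the limit, so we may take $E_i\ne\emptyset$. Since (\ref{chain}) is affine in $u$, the Arzel\`a--Ascoli theorem and uniqueness show that its solutions converge uniformly on $[0,P]$. By linearity, the convergence is uniform in $p(0)$. Thus (\ref{gain}) holds for large $N$.
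\end{proof}

\textit{A clock driven by the infection.} We now add communities that produce this schedule. For each $j\in\mathbb Z_N$, we add a \emph{gate} and a \emph{reporter}, both of the type $(\alpha,Q,\theta^0)$ of community~1. The gates will be infected one at a time, and the reporters will convert these infections into opinions. Each gate inhibits all other gates except its successor. This wiring is familiar from inhibitory neural networks \cite{morrison}.

In the construction, $x\in\mathbb R^n$ denotes the prevalence in $\mathcal N$ only. Let $\kappa$ be large, and put
$$\zeta=e^{-\kappa\tau},\qquad\ell=\kappa^{-1}\ln\kappa.$$
Gate $j$ has susceptible fraction $s_j^{\rm g}$, prevalence $X_j$, and opinion $O_j$. For reporter $j$, these are $s_j^{\rm r}$, $Y_j$, and $Z_j$. We choose the rates in (\ref{epi}) and (\ref{op}) so that
\begin{equation}\label{clock}
\begin{aligned}
\dot X_j&=J_j-(\kappa+1)X_j,\qquad J_j=s_j^{\rm g}|x|,\\
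\dot Y_j&=s_j^{\rm r}X_j-2\kappa Y_j,\qquad \dot Z_j=\kappa(Y_j-Z_j).
\end{aligned}
\end{equation}
We say that a community \emph{listens to} $E\subseteq\mathbb Z_N$ if its opinion obeys
\begin{equation}\label{listen}
\dot o=8\kappa(1-o)\frac1{\#E}\sum_{l\in E}(Z_l-o).
\end{equation}
The remaining data are as follows, with smooth monotone interpolation of the responses.
\begin{itemize}
\item Reporters have $\theta\equiv\theta^0$.
\item Gate $j$ listens to $\mathbb Z_N\setminus\{j-1,j\}$. It has $\theta=\theta^0$ when $O_j\le\zeta$ (the gate is \emph{on}), and $\theta=\zeta^{-3}$ when $O_j\ge2\zeta$ (the gate is \emph{off}).
\item Community $i\in[n]$ listens to $E_i$. It has $\theta_i=\theta_i^0$ when $o_i\le\kappa^{-5}$, and $\theta_i=\theta^1$ when $o_i\ge\kappa^{-4}$.
\end{itemize}
The added communities do not infect $\mathcal N$. This \emph{reference system} satisfies Assumption~\ref{a2}. Assumption~\ref{a1} will be restored by a perturbation.

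Put $r_0=\frac12c_0e^{-\|Q\|}|q|$ and $c_1=\min\{\frac14,\frac{r_0}{2(\theta^0+1)}\}$. Let $\mathcal K_0\subset\Omega$ be the set on which $v\ge\frac12c_0\boldsymbol1$ in all added communities, $s_j^{\rm r}\ge c_1$, and all $Y_j$ and all opinions are at most $1/2$.

Consider a solution that starts in $\mathcal K_0$. Each added community has $q^\top v\ge r_0$ at all times. For $t\le1$ this follows from $\dot v\ge-\|Q\|v$, and for $t\ge1$ from Lemma~\ref{l1}. Hence $\dot s_j^{\rm r}\ge r_0-(\theta^0+1)s_j^{\rm r}$, so $s_j^{\rm r}\ge c_1$ is preserved. By (\ref{clock}) and (\ref{listen}), the bounds by $1/2$ are also preserved. All inequalities defining $\mathcal K_0$ hold strictly for $t\ge1$.

We say that the system is in \emph{phase} $j$ if
\begin{equation}\label{phase}
\begin{gathered}
\tfrac12\zeta^{1/2}\le A_{j-1}\le2\zeta^{1/2},\qquad A_l\le\zeta^{5/4}\ \ (l\ne j-1,j),\\
O_j\le\zeta^{5/4},\qquad O_l\ge\zeta^{3/4}\ \ (l\ne j),
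\end{gathered}
\end{equation}
where $A_l=X_l+Y_l+Z_l$.

\begin{lemma}\label{l3}
Fix $\eta>0$, and let $\kappa$ be sufficiently large. Consider a solution of the reference system that starts in $\mathcal K_0$, in phase $0$, with $|x(0)|\ge\eta$. At some time $P+O(\ell)$, it satisfies the inequalities of phase $0$ strictly. Moreover,
\begin{equation}\label{track}
\int_0^P|\theta_i(o_i(t))-u_i(t)|\,dt=O(\ell),\qquad i\in[n],
\end{equation}
where $u_i$ is the schedule of Lemma~\ref{l2}. Both estimates are uniform over such solutions.
\end{lemma}
\begin{proof}
All times below lie in $[0,2P]$, where $\eta e^{-2\bar\delta P}\le|x|\le n$. Constants do not depend on $\kappa$ or on the solution.

\textit{Step 1: Basic estimates.} Summing (\ref{clock}) gives
\begin{equation}\label{F1}
J_l-(\kappa+1)A_l\le\dot A_l\le J_l-\kappa A_l.
\end{equation}
Suppose that gate $l$ is on during $[t-2/\kappa,t]$. Then $\dot s_l^{\rm g}\ge r_0-(\theta^0+n)s_l^{\rm g}$, so $J_l\ge c/\kappa$ on the second half of this interval. Hence
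\begin{equation}\label{F2}
A_l(t)\ge c\kappa^{-2}.
\end{equation}
Suppose that gate $l$ is off during $[t_0,t]$. Integrating $\dot s_l^{\rm g}\le|q|-\zeta^{-3}s_l^{\rm g}$ gives $\int_{t_0}^tJ_l\le C\zeta^3$. Hence
\begin{equation}\label{F3}
A_l(t)\le A_l(t_0)e^{-\kappa(t-t_0)}+\zeta^2.
\end{equation}

Now let $o$ listen to $E$. The coefficient $8\kappa(1-o)$ in (\ref{listen}) lies in $[4\kappa,8\kappa]$. We claim that
\begin{equation}\label{F4}
o(t)\ge c\kappa^{-1}A_l(t-3/\kappa),\qquad l\in E.
\end{equation}
Indeed, put $t_0=t-3/\kappa$. On $[t_0,t]$, each of $X_l,Y_l,Z_l$ stays above $e^{-6}$ times its value at $t_0$. Since $s_l^{\rm r}\ge c_1$, we have $Y_l\ge c\kappa^{-1}(X_l(t_0)+Y_l(t_0))$ on $[t_0+1/\kappa,t]$. Then $Z_l\ge c\kappa^{-1}A_l(t_0)$ on $[t_0+2/\kappa,t]$. Now $\dot o\ge4\kappa Z_l/N-8\kappa o$ gives (\ref{F4}).

In the other direction, suppose that $A_l(t)\le Me^{-\kappa(t-t_0)}+M'$ for all $l\in E$, on an interval starting at $t_0$. On that interval,
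\begin{equation}\label{F5}
o(t)\le2Me^{-\kappa(t-t_0)}+M'+o(t_0)e^{-4\kappa(t-t_0)},
\end{equation}
because the right-hand side is a supersolution for every coefficient of at least $4\kappa$.

\textit{Step 2: Gate $j$ stays on.} Suppose that the system is in phase $j$, and reset the time to $0$. Let $t_1\le\tau$ be maximal such that gate $j$ is on and all other gates are off during $[0,t_1]$. On this interval, (\ref{F3}) and (\ref{F5}) give $O_j\le3\zeta^{5/4}<\zeta$. For $t\le5/\kappa$ and $l\ne j$, we have $O_l\ge e^{-40}\zeta^{3/4}>2\zeta$. For $5/\kappa\le t\le t_1$, (\ref{F1}), (\ref{F2}), and (\ref{F4}) give
$$O_l\ge c\kappa^{-3}\ \ (l\ne j,j+1),\qquad O_{j+1}\ge c\kappa^{-1}\zeta^{1/2}e^{-\kappa t}.$$
Thus $t_1\ge t_-:=\tau/2-C\ell$. By (\ref{F2}) and (\ref{F1}),
\begin{equation}\label{low}
A_j(t)\ge\kappa^{-C}\min\{1,e^{-\kappa(t-\tau/2)}\},\quad \tfrac2\kappa\le t\le\tfrac{5\tau}4.
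\end{equation}

\textit{Step 3: Gate $j+1$ takes over.} The bound (\ref{low}) is at least $\kappa^{-C}\zeta^{3/4}$. By (\ref{F4}), all gates $l\ne j,j+1$ therefore stay off during $[0,5\tau/4]$. These are exactly the indices to which gate $j+1$ listens. By (\ref{F3}) and (\ref{F5}),
\begin{equation}\label{up}
\begin{aligned}
A_l(t)&\le2\zeta^{1/2}e^{-\kappa t}+\zeta^2\qquad(l\ne j,j+1),\\
O_{j+1}(t)&\le4\zeta^{1/2}e^{-\kappa t}+\zeta^2+e^{-4\kappa t}.
\end{aligned}
\end{equation}
So gate $j+1$ is on during $[\tau/2+2/\kappa,5\tau/4]$. Gate $j$ listens to $j+1$ because $N\ge3$. By (\ref{F2}) and (\ref{F4}), it is off during $[t_+,5\tau/4]$, where $t_+=\tau/2+7/\kappa$. There $A_j(t)\le2e^{-\kappa(t-t_+)}+\zeta^2$. Together with (\ref{low}), this shows that $A_j(t^*)=\zeta^{1/2}$ at some time $t^*=\tau+O(\ell)$.

At $t^*$, both bounds in (\ref{up}) are at most $\kappa^C\zeta^{3/2}<\zeta^{5/4}$. Each gate $l\ne j+1$ listens to $j$ or to $j+1$, so (\ref{F2}), (\ref{low}), and (\ref{F4}) give $O_l(t^*)\ge\kappa^{-C}\zeta^{1/2}>\zeta^{3/4}$. Thus the inequalities of phase $j+1$ hold strictly at $t^*$.

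\textit{Step 4: The schedule.} On $[2/\kappa,t_-]$, we have $A_j\ge c\kappa^{-2}$, and all other $A_l$ are at most $3\zeta^{1/2}$. On $[t_+,t^*]$, we have $A_{j+1}\ge c\kappa^{-2}$, and all other $A_l$ are at most $2e^{-\kappa(t-t_+)}+3\zeta^{1/2}$. Remove an initial piece of length $O(\ell)$ from each interval. On the remainder, (\ref{F4}) gives $o_i\ge\kappa^{-4}$ if the active index lies in $E_i$. Otherwise, (\ref{F5}) gives $o_i\le\kappa^{-5}$. Applying Steps 2--4 for $j=0,\dots,N-1$ proves the lemma.
\end{proof}

An \emph{$\varepsilon$-extension} of $\mathcal N$ is a coupled model with $\gamma_i\equiv1$ that satisfies Assumptions~\ref{a1} and~\ref{a2}, whose first $n$ communities form $\mathcal N$, and in which $\sum_{j>n}\beta_{ij}\le\varepsilon$ for all $i\in[n]$. Its social network and its responses $\theta_i$ are otherwise arbitrary. We continue to write $|x|=\sum_{i\le n}x_i$.

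\begin{theorem}\label{t2}
Let $\mathcal N$ be a physical network with reproduction number $R$.
\begin{enumerate}
\item[(a)] If $\Lambda<0$, there is $C$ such that $\limsup_{t\to\infty}|x(t)|\le C\varepsilon$ for all solutions of all $\varepsilon$-extensions.
\item[(b)] If $\Lambda>0$, there is $\eta^*>0$ with the following property. For every $\varepsilon>0$, some $\varepsilon$-extension with reproduction number less than $R+\varepsilon$ has a nonempty open set of initial states from which $|x(t)|\ge\eta^*$ for all $t\ge0$. The same holds for its sampled model for all sufficiently small $h$. The added communities have the type of community~1, and their recovery rates can be taken arbitrarily large.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{l1}(c), we have $\dot x\le(\diag(y)B-\Delta)x+\varepsilon\boldsymbol1$, where $y_i=s_i+x_i$ comes from an admissible input. Hence $|x(t)|\le nG(t)+n\varepsilon\int_0^\infty G$, and $G$ decays exponentially.

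(b) Take the schedule of Lemma~\ref{l2} and the reference system. The pair $(s_i+x_i,v_i)$ solves (\ref{chain}) with input $u_i$ and an additional signed flux
$$(\theta_i(o_i)-u_i)(s_i+x_i)+(\delta_i-\theta_i(o_i))x_i$$
from $S$ to the vigilant classes. Suppose that $|x|\le\chi$ on $[0,P]$, and that the integrals in (\ref{track}) are at most $\chi$. Markov transition operators do not expand the $1$-norm. Hence $|s_i-y_i|\le C\chi$ on $[0,P]$, where $y_i$ is the scheduled solution with the same initial distribution, and $C$ is independent of $\kappa$. By (\ref{gain}) and continuity of (\ref{lin}) in its coefficients, we can fix $\chi\in(0,1)$ so that these conditions imply $|x(P)|\ge3|x(0)|$.

Set $\eta=\chi e^{-\bar\delta P}/3$, and then take $\kappa$ large. Let $\mathcal K$ consist of the states of $\mathcal K_0$ that are in phase $0$ and have $|x|\ge\eta$. This set is compact. It is nonempty, because (\ref{phase}) can be met by choosing opinions alone, with all $X_j=Y_j=0$.

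Consider a solution that starts in $\mathcal K$. If $|x|\le\chi$ throughout $[0,P]$, then $|x(P)|\ge3\eta$ by the choice of $\chi$. Otherwise, $|x(P)|\ge\chi e^{-\bar\delta P}=3\eta$. The logarithmic derivative of $|x|$ is bounded independently of $\kappa$, so $|x|\ge2\eta$ at the time $P+O(\ell)$ given by Lemma~\ref{l3}. Thus every solution from $\mathcal K$ is in the \emph{interior} of $\mathcal K$ at some time in $[P/2,2P]$. In particular, this interior is nonempty.

Fix $\kappa$. By continuous dependence and a finite cover of $\mathcal K$, the return property survives all sufficiently small changes of parameters. It also survives Euler discretization with small $h$, with return times in $[P/3,3P]$. Add a small positive number to every $\phi_i$, every $w_{ij}$, and every $\beta_{ij}$ with $\max\{i,j\}>n$. The result is an $\varepsilon$-extension whose solutions from $\mathcal K$ return to $\mathcal K$ forever. Between returns, $|x|\ge\eta^*:=\eta e^{-6\bar\delta P}$, also in the sampled model when $h\bar\delta\le1/2$.

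In the reference system, infection passes only from $\mathcal N$ to the gates and then to the reporters. Its infection matrix is therefore block triangular with a nilpotent added block, and its reproduction number is $R$. Continuity of the spectral radius finishes the proof.
\end{proof}

The bound $\eta^*$ does not depend on $\varepsilon$. The added communities thus sustain the epidemic through the warnings they send, and the infections they export can be made negligible. We can now answer the question of Section~\ref{s2}.

\begin{theorem}\label{t3}
Fix a type, and let $R_c$ be given by (\ref{Rc}). Consider the coupled models that satisfy Assumptions~\ref{a1} and~\ref{a2} and whose communities all have this type.
\begin{enumerate}
\item[(a)] If $R\le R_c$, then $z^*$ is globally asymptotically stable.
\item[(b)] For every $r>R_c$, there is such a model with $R<r$ and a nonempty open set of initial states from which the total prevalence stays above a positive constant. It has $\gamma_i\equiv1$, and all its recovery rates can be taken arbitrarily large.
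\end{enumerate}
Eradication for $R<R_c$, and the persistence in (b), also hold for the sampled model when $h$ is sufficiently small, depending on the model.
\end{theorem}
\begin{proof}
Since $\bar R=R/R_c$, the eradication claims follow from Theorem~\ref{t1}.

For (b), take $r'\in(R_c,r)$ and $\hat y\in(s^*/r',\bar s)$. Put $\varrho=r'\hat y/s^*-1>0$. Some admissible input steers $\pi$ to a state with $y>\hat y$. Precede it by a long baseline interval, and follow it by the baseline input. By Lemma~\ref{l1}(b) and $\dot y\ge-\theta^0y$ on the final part, we obtain an input $u$ and numbers $H,\sigma>0$ such that $y\ge\hat y$ on $[H,H+\sigma]$ for every initial distribution.

Choose $n>3H/(\varrho\sigma)$. For large $\delta$, let
$$\Delta=\delta I,\qquad B=(\delta r'/s^*-n)I+\boldsymbol1\boldsymbol1^\top.$$
This network has reproduction number $r'$. Give community $k$ the baseline input until time $(k-1)\sigma$, followed by $u$. Then $y_k\ge\hat y$ on $[t_k,t_k+\sigma]$, where $t_k=H+(k-1)\sigma$. On this interval, nonnegative solutions of (\ref{lin}) satisfy
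$$\dot\xi_k\ge\tfrac12\varrho\delta\,\xi_k+\hat y\,e^{-\delta(t-t_k)}|\xi(t_k)|$$
for large $\delta$. Keeping only the forcing on $[t_k,t_k+1/\delta]$, we get
$$\frac{|\xi(t_k+\sigma)|}{|\xi(t_k)|}\ge\frac{\hat y}{e\delta}\,e^{\varrho(\delta\sigma-1)/2}\ge e^{\varrho\delta\sigma/3}.$$
Therefore $|\xi(H+n\sigma)|\ge e^{\delta(n\varrho\sigma/3-H)}|\xi(0)|$ for all initial distributions, and the exponent is positive. Repeating these inputs periodically shows that $\Lambda>0$. Now apply Theorem~\ref{t2}(b) with $\varepsilon=r-r'$.
\end{proof}

If $R_c<r\le1$, Proposition~\ref{p1} shows that the system in (b) has a locally exponentially stable healthy state and no other equilibrium. Its persistent solutions therefore never converge.

\begin{remark}
This effect needs more than one community. For $n=1$, let $d=-Q^{-1}\boldsymbol1$ and $y=s+x$. Then
$$d^\top\dot v=-\gamma(1-y)+T(\theta s+\delta x)\ge y/s^*-1.$$
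Hence $\int_0^t(s-s^*)$ is bounded above. It follows that $x(t)=x(0)\exp\int_0^t(\beta_{11}s-\delta)\to0$ whenever $R<1$.
\end{remark}

\subsection{The Roles of the Vigilance Distribution and of Opinions}
Two questions remain: which distributions have $R_c=1$, and whether the persistence is really caused by opinions. Both are answered through the renewal density of the vigilance duration,
$$\mu(t)=\sum_{k\ge1}f^{*k}(t)=\alpha^\top e^{(Q+q\alpha^\top)t}q.$$
The renewal function $\int_0^t\mu$ is concave exactly when $\dot\mu\le0$. Since $Q+q\alpha^\top$ is an irreducible generator, $\dot\mu$ decays exponentially. Put
$$\psi(\lambda)=\lambda\hat\mu(\lambda)=\mu(0)+\int_0^\infty e^{-\lambda t}\dot\mu(t)\,dt.$$
For $M=0$, (\ref{dp}) gives $\hat b_0=\hat f\hat a_0$ and $\hat a_0=1/(\lambda+\theta^0(1-\hat f))$. Using $\hat\mu=\hat f/(1-\hat f)$, we obtain
\begin{equation}\label{Dhat}
\frac1{\hat D}=\theta^0+\frac\lambda{1-\hat f}=\lambda+\theta^0+\psi.
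\end{equation}

The \emph{frozen model} is (\ref{epi}) with $\theta_i\equiv\theta_i^0$ and $\gamma_i\equiv1$. It describes a population that does not react to the epidemic. For each community, define
\begin{equation}\label{Pi}
\Pi(\lambda)=\lambda+\theta^0+\frac{(\delta-\theta^0)\psi(\lambda)}{\lambda+\delta+\psi(\lambda)}.
\end{equation}
The next lemma is a passivity argument of the kind used in absolute stability theory.

\begin{lemma}\label{l4}
Suppose that, in every community, $\Pi$ is finite and has positive real part on the imaginary axis. If $R<1$, then $x(t)\to0$ for all solutions of the frozen model.
\end{lemma}
\begin{proof}
Each community is a linear system driven by its incidence $J_i=s_i(Bx)_i$. With $J_i=0$, it is a Markov chain in which the infected state is transient. Thus
$$s_i-s_i^*=e_i-L_i*J_i.$$
Here $e_i$ is the free response. The kernel $L_i(t)$ is the probability of being susceptible at time $t$ after starting susceptible, minus the same probability after starting infected. Both decay exponentially. Dropping the index and using (\ref{Dhat}),
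$$\hat L=\hat a_0\Big(1-\frac{\delta\hat f}{\lambda+\delta}\Big)=\frac{1+(\delta-\theta^0)\hat D}{\lambda+\delta}=\frac1\Pi.$$
Parseval's identity, applied to $J_i$ truncated to $[0,t]$, gives $\int_0^tJ_i(L_i*J_i)\ge0$. Since $s_i^*(s_i-s_i^*)\le s_i(s_i-s_i^*)$, it follows that
$$\int_0^t(Bx)_i(s_i-s_i^*)\le\frac1{s_i^*}\int_0^tJ_i(s_i-s_i^*)\le C.$$
Take $\omega>0$ with $\omega^\top\diag(s^*)B=R\,\omega^\top\Delta$. Then
$$\omega^\top\dot x=\sum_i\omega_i(Bx)_i(s_i-s_i^*)-(1-R)\,\omega^\top\Delta x.$$
Hence $x$ is integrable on $[0,\infty)$. Its derivative is bounded, so $x(t)\to0$.
\end{proof}

We say that a coupled model has an \emph{opinion-sustained epidemic} if its prevalence stays bounded away from zero for a nonempty open set of initial states, while $x(t)\to0$ for all solutions of its frozen model.

\begin{theorem}\label{t4}
Fix a vigilance distribution $(\alpha,Q)$.
\begin{enumerate}
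\item[(a)] If its renewal function is concave, then $R_c=1$ for every $\theta^0>0$. Under Assumptions~\ref{a1} and~\ref{a2}, if all communities have such distributions, possibly different ones, then $z^*$ is globally asymptotically stable if and only if $R\le1$.
\item[(b)] Otherwise, for all sufficiently large $\theta^0$, we have $R_c<1$, and some coupled model of type $(\alpha,Q,\theta^0)$ that satisfies both assumptions has $R<1$ and an opinion-sustained epidemic.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\nu=\theta^0+\mu(0)$ and $e_\nu(t)=e^{-\nu t}$. By (\ref{Dhat}),
\begin{equation}\label{volt}
D=e_\nu-e_\nu*\dot\mu*D.
\end{equation}

(a) If $\dot\mu\le0$, every term of the Neumann series of (\ref{volt}) is nonnegative. Hence $D\ge0$, and Proposition~\ref{p2} gives $\bar s=s^*$. Thus $\bar R=R$, and the claim follows from Theorem~\ref{t1} and Proposition~\ref{p1}.

(b) Choose $t_0>0$ with $\dot\mu(t_0)>0$. The function $D$ is integrable, and (\ref{volt}) gives $\int|D|=O(1/\nu)$ as $\nu\to\infty$. Substituting (\ref{volt}) into itself yields
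$$D=e_\nu-e_\nu*e_\nu*\dot\mu+O(\nu^{-3}),$$
uniformly in $t$. Since $\nu^2e_\nu*e_\nu$ is an approximate identity, $\nu^2D(t_0)\to-\dot\mu(t_0)<0$. Thus $R_c<1$ for large $\theta^0$. Theorem~\ref{t3}(b) with $r=1$ then provides a persistent system with $R<1$.

Suppose also that $\theta^0>\bar\mu:=\mu(0)+\int_0^\infty|\dot\mu|$. On the imaginary axis, $|\psi|\le\bar\mu$. For every $\delta\ge\theta^0$, it follows that
$$\re\Pi\ge\theta^0-\bar\mu\,\frac{\delta-\theta^0}{\delta-\bar\mu}\ge\theta^0-\bar\mu>0.$$
By Lemma~\ref{l4}, the disease dies out in the frozen model.
\end{proof}

The positivity argument for (\ref{volt}) belongs to the theory of completely positive kernels \cite{clement}. Brown \cite{brown} proved that a distribution with a nonincreasing failure rate has a concave renewal function. Part (a) therefore covers all mixtures of exponential distributions, including the single class of \cite{xu}. Part (b) covers all distributions with $f(0)=0$, since then $\mu$ starts at zero and becomes positive. These describe protection that does not begin to lapse at once.

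\section{Examples}\label{s4}
The usual model for protection with a typical duration is the Erlang distribution. It has $m$ classes in series, each left at rate $m/T$. We treat this case analytically.

\subsection{Few Vigilant Classes}
\begin{proposition}\label{p3}
For Erlang vigilance with $m\ge2$, we have $R_c<1$ for every $\theta^0>0$. For $m=2$ and every $\theta^0>0$, some coupled model of this type has $R<1$ and an opinion-sustained epidemic.
\end{proposition}
\begin{proof}
Suppose that $D\ge0$. By the Pringsheim--Landau theorem, the abscissa of convergence of $\hat D$ is a singularity, and hence a pole of this rational function. To its right, $\hat D$ decreases from $+\infty$ to $0$ with negative derivative. So $1-\theta^0\hat D$ has a simple real zero. By (\ref{Dhat}), the function $(1-\hat f)/\lambda=\hat D/(1-\theta^0\hat D)$ then has a simple pole. However, its only pole is $-m/T$, which has order $m\ge2$. Thus $R_c<1$ by Proposition~\ref{p2}.

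For $m=2$, scale time so that $T=2$. Then $\psi=1/(\lambda+2)$. At $\lambda=\mathrm i\omega$, (\ref{Pi}) gives
\begin{align*}
\re\Pi&=\theta^0+\frac{(\delta-\theta^0)(2\delta+1-\omega^2)}{(2\delta+1-\omega^2)^2+\omega^2(\delta+2)^2}\\
&\ge\theta^0-\frac{\delta}{(\delta+2)^2}.
\end{align*}
This is positive for $\delta\ge1/\theta^0$. Apply Theorem~\ref{t3}(b) with $r=1$ and large recovery rates, and then Lemma~\ref{l4}.
\end{proof}

The eradication theorem for one vigilant class thus fails already for two classes, however small the baseline vigilant fraction is.

\subsection{Many Vigilant Classes}
\begin{proposition}\label{p4}
For Erlang vigilance with $T$ and $\theta^0$ fixed,
$$R_c=\frac1{1+\theta^0T}+O(m^{-1/3})\quad\text{as }m\to\infty.$$
Consequently, for every $r>0$, some coupled model satisfying Assumptions~\ref{a1} and~\ref{a2} has $R<r$ and a nonempty open set of persistent solutions.
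\end{proposition}
\begin{proof}
Put $\epsilon=m^{-1/3}$. By Chebyshev's inequality, the duration lies in $[T(1-\epsilon),T(1+\epsilon)]$ with probability at least $1-\epsilon$. Use the baseline input, and move all susceptible individuals into vigilance at each multiple of $T(1+\epsilon)$. Let $y_k$ be the susceptible mass just before the $k$th impulse. Finitely many impulses are a limit of admissible inputs, so $\bar s\ge\sup_ky_k$.

An individual moved at one impulse is susceptible just before the next with probability at least $1-a$, where $a=(1+2\theta^0T)\epsilon$. An individual who is already vigilant has at most $m$ stages left. The corresponding probability is therefore at least $b=(1-\epsilon)e^{-2\theta^0T}$. Hence
$$y_{k+1}\ge(1-a)y_k+b(1-y_k).$$
For large $m$, we have $a+b<1$, and so $\bar s\ge b/(a+b)=1-O(\epsilon)$. For the last claim, take $\theta^0T>1/r$ and $m$ large, and apply Theorem~\ref{t3}(b).
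\end{proof}

The limiting condition $R\le1/(1+\theta^0T)$ is $\rho(\Delta^{-1}B)\le1$, the threshold of the SIS model. When protection has a nearly fixed duration, opinion feedback can thus cancel almost the entire effect of vigilance on the eradication threshold.

\section{Conclusion}\label{s5}
We have determined the exact worst-case eradication threshold of the networked SIV-opinion model, for every phase-type vigilance duration, under protective responses and recovery at least as fast as baseline uptake. The usual target $R\le1$ is safe for all baseline rates exactly when the renewal function of the duration is concave. Otherwise, a protective reaction can maintain a disease that would vanish without it.

The systems that approach the threshold are large and have steep responses. We do not know the smallest network on which an opinion-sustained epidemic occurs, or the threshold under a bound on the slope of the responses. The borderline case $\Lambda=0$, recovery slower than baseline uptake, and several infected classes also remain open.

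\end{document}
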